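\documentclass[numbers]{elsarticle}
\usepackage{amsmath,amssymb,hyperref}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\bfx}{\boldsymbol{x}}
\newcommand{\bfw}{\boldsymbol{w}}
\newcommand{\bfv}{\boldsymbol{v}}
\newcommand{\bfu}{\boldsymbol{u}}
\newcommand{\bfz}{\boldsymbol{z}}
\newcommand{\bfa}{\boldsymbol{a}}
\newcommand{\bfg}{\boldsymbol{g}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{thm}{Theorem}
\newtheorem{rem}{Remark}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{assume}{Assumption}
\newtheorem{alg}{Algorithm}

\begin{document}

\begin{frontmatter}

\title{The Size of Correcting Ensembles for Legacy Artificial Intelligence Systems: an Iterated Logarithm Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A correcting ensemble is a set of threshold nodes attached to an existing Artificial Intelligence (AI) system, so that some node responds to each recorded error and none responds to a correct decision. We determine how many nodes are needed. For $N$ states drawn from a sub-Gaussian product distribution in $\Real^n$, with $n\ll N\le\exp(n^{c_0})$ and a fixed error rate $k/N\in(0,1)$, the answer is
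\[
(2+o(1))\,\frac{\log\binom Nk}{n\log\log(N/n)} .
\]
This many nodes suffice for all sets of $k$ errors simultaneously, and they are necessary for almost all such sets. Consequently, the capacity of a union or intersection of $p$ half-spaces on random data is $(\frac12+o(1))\,pn\log_2\log p$. We also give a linear programming algorithm which uses $O(1+k\log(eN/k)/n)$ nodes for every error set. For Gaussian data we show that stable constructions miss the optimum by an unbounded factor.
\end{abstract}

\end{frontmatter}

\section{Introduction}

An AI system that is already in service is often easier to amend than to retrain. Stochastic separation theorems explain why a small amendment can be enough: in high dimension, one hyperplane cuts a random point off from a very large sample \cite{GT}. Separation of a single point is now understood for broad classes of distributions \cite{GGT}, \cite{GGMT}.

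Real systems make many errors. Tyukin, Gorban, Green and Prokhorov \cite{TGGP} proposed to group the errors into clusters, to give each cluster a threshold node, and to apply a correction whenever any node responds. Their theorems concern one given cluster, and the number of clusters is left to the user. Their experiments show that performance depends strongly on this number.

Geometrically, the question is how many half-spaces are needed to cover $k$ prescribed points of an $N$-point sample in $\Real^n$ while avoiding the others. Suppose that $k/N$ is fixed. Neighborliness of random polytopes \cite{DT}, \cite{MPT} allows any cluster of size $cn/\log(N/n)$ to be cut off, so order $(N/n)\log(N/n)$ nodes suffice. Cover's count of dichotomies \cite{Cover} shows that order $(N/n)/\log(N/n)$ nodes are necessary. Specially designed point sets attain the counting bound, since unions of $p$ half-spaces have VC dimension of order $pn\log p$ for $n\ge4$ \cite{BEHW}, \cite{CKM}. The memorizing networks with order $N/n$ neurons in \cite{Baum}, \cite{BELM} let neurons cancel each other, which the nodes of a correcting ensemble cannot do. Networks with a fixed Boolean output have also been studied by counting and by the replica method \cite{MD}, \cite{GG}. To our knowledge, even the order of the minimal ensemble size on random data has not been determined.

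Here we find its exact asymptotics. Each weight of an optimal ensemble carries $\frac12\log_2\log(N/n)$ bits about the error set. This grows without bound, yet it is exponentially smaller than the counting bound. The constant is the same for all the distributions considered, discrete ones included. The upper bound needs no assumption on how errors arise. This matters because the errors of an AI system depend on its states.

The proofs draw on several known ideas. These are the escape theorem for random subspaces \cite{MPT}, \cite{Ver}, the critical index of a weight vector \cite{Ser}, \cite{GOWZ}, amplification of a second moment bound by concentration \cite{Frieze}, and overlap gap arguments \cite{Gam}, \cite{Wein}, \cite{HS}. The angular scale behind the law is the one that appears in Nazarov's $O(\sqrt{\log p})$ bound for the Gaussian surface area of a polytope, see \cite{KOS}. The main new step passes from one error set to all of them. We reserve a few coordinates as sources of noise and apply the second moment method to a large family of nodes at once.

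Section \ref{sec:statement} formalizes the problem. Section \ref{sec:result} states the separation theorems (Section \ref{sec:math}) and the algorithmic results (Section \ref{sec:alg}). Section \ref{sec:example} compares the bounds in an example, and Section \ref{sec:conclusion} lists what remains open. The proofs occupy \ref{app:proofs} and \ref{app:stable}.

\section*{Notation}

\begin{itemize}
\item $[N]=\{1,\dots,N\}$, $y_+=\max\{y,0\}$, and $\log$ is the natural logarithm;
\item $\langle\cdot,\cdot\rangle$, $\|\cdot\|$, $\|\cdot\|_\infty$ are the inner product, Euclidean norm and maximum norm;
\item $Q(y)$ is the probability that a standard normal variable exceeds $y$;
\item $\lambda=\log(N/n)$ and $\beta=\log\lambda=\log\log(N/n)$;
\item $c,C,c_1,C_1,\dots$ are positive constants depending only on parameters declared fixed; unnumbered ones may change from line to line;
\item ``w.h.p.'' means with probability tending to $1$ as $n\to\infty$; inequalities are asserted for sufficiently large $n$.
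\end{itemize}

\section{Problem Statement}\label{sec:statement}

As in \cite{TGGP}, the operation of an AI system is recorded as vectors $\bfx_1,\dots,\bfx_N\in\Real^n$. A supervisor marks a set $\Y\subseteq[N]$ of $k$ records as errors. A node with weights $\bfw$ and threshold $b$ responds to the set
\[
\{i\in[N]:\ \langle\bfw,\bfx_i\rangle\ge b\},
\]
which we call its \emph{trace}. A \emph{correcting ensemble} for $\Y$ is a collection of nodes whose traces have union exactly $\Y$. This is the decision rule of \cite[Algorithm 1]{TGGP}, required to be exact on the records. We write $p(\Y)$ for the least number of nodes in such an ensemble. There are two questions:
\begin{itemize}
\item[1)] how large is $p(\Y)$, for typical and for worst-case $\Y$?
\item[2)] how small an ensemble can be constructed efficiently?
\end{itemize}

\section{Main Results}\label{sec:result}

\subsection{Separation Theorems for Ensembles}\label{sec:math}

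The following assumption is in force throughout.

\begin{assume}\label{as:1}
The records are independent copies of $\bfx=(X_1,\dots,X_n)$, and
\begin{itemize}
\item[A1)] the $X_l$ are independent, with $E[X_l]=0$, $E[X_l^2]=1$ and $E[\exp(X_l^2/K^2)]\le2$ for a fixed $K$;
\item[A2)] $n\to\infty$, $N/n\to\infty$ and $\log N\le n^{c_0}$, where $c_0=10^{-5}$.
\end{itemize}
\end{assume}

The number $p(\Y)$ is invariant under invertible affine maps. Hence A1) covers all non-degenerate Gaussian distributions, the Boolean cube, and the bounded product distributions of \cite{TGGP} with variances bounded below. The exponent $c_0$ has not been optimized. Condition A2) admits every superlinear polynomial or quasi-polynomial sample size.

The first lemma says that the responses of a node can be adjusted on a few records with little disturbance elsewhere. For equal weights $\omega_i$ it is a dual form of the Kashin--Garnaev--Gluskin estimate, see \cite{MPT}.

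\begin{lem}[Adjustment]\label{lem:repair}
Let $\bfx_i''$ be the restriction of $\bfx_i$ to a given set of at least $n/3$ coordinates. There are $c_1,C_1$ such that, for any given $\omega_i>0$ with $\sum_{i\le N}e^{-\omega_i^2/2}\le c_1n$, the following holds with probability at least $1-2e^{-cn}$. For every $\bfa\in\Real^N$ there is $\bfz$ with
\[
|\langle\bfz,\bfx_i''\rangle-a_i|\le C_1\omega_i\|\bfa\|/\sqrt n\quad\text{for all } i\in[N].
\]
\end{lem}

There may be about $e^{n\lambda}$ traces in all. The second lemma shows that, up to small changes, there are far fewer small ones.

\begin{lem}[Small traces]\label{lem:traces}
W.h.p. there is a family $\F$ of subsets of $[N]$ with
\[
\log|\F|\le n\left(\beta/2+C\log\beta\right)
\]
such that every trace with at most $n\beta^2$ elements differs from some member of $\F$ in at most $n$ elements.
\end{lem}

Thus choosing a small trace conveys at most about $n\beta/2$ nats. The next theorem shows that all of this can be used, whichever records are to be covered or avoided.

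\begin{thm}[One node]\label{thm:node}
Fix $\varepsilon,\eta\in(0,1/2)$. W.h.p., for all disjoint $\Y',\B\subseteq[N]$ with $|\Y'|\ge N/\beta^2$ and $|\B|\ge\eta N$, some trace is disjoint from $\B$ and contains at least
\[
(1-\varepsilon)\,\frac{n\beta}{2\log(1+|\B|/|\Y'|)}
\]
elements of $\Y'$.
\end{thm}

Our main result answers the first question.

\begin{thm}[Minimal ensembles]\label{thm:main}
Fix $\varepsilon>0$. W.h.p. the following holds for all $k\le N$ simultaneously:
\begin{itemize}
\item[1)] every $k$-element set $\Y$ satisfies
\[
p(\Y)\le\frac{2\log\binom Nk+\varepsilon N}{n\log\log(N/n)};
\]
\item[2)] all $k$-element sets $\Y$, except for a fraction at most $e^{-n}$, satisfy
\[
p(\Y)\ge\frac{2\log\binom Nk-\varepsilon N}{n\log\log(N/n)}.
\]
\end{itemize}
\end{thm}

\begin{cor}[Capacity]\label{cor:cap}
Fix $\varepsilon\in(0,1/2)$, and let $p\to\infty$ with $\log p\le n^{c_0}/2$. If $N=\lfloor(\frac12-\varepsilon)pn\log_2\log p\rfloor$, then w.h.p. unions of $p$ half-spaces realize all $2^N$ labellings of the sample. If $N=\lceil(\frac12+\varepsilon)pn\log_2\log p\rceil$, then w.h.p. they realize a fraction $o(1)$ of the labellings. The same holds for intersections.
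\end{cor}
(All statements above are proved in \ref{app:proofs}.)

\begin{rem}\normalfont
The iterated logarithm has a simple origin. A node that avoids the correct records typically cuts off a small cap, at distance $t\approx\sqrt{2\lambda}$ from the center. The contents of this cap are renewed when its normal turns by an angle of order $1/t$. So there are about $t^n\approx e^{n\beta/2}$ different caps to choose from.
\end{rem}

\subsection{Fast Construction and Its Limits}\label{sec:alg}

The proof of Theorem \ref{thm:node} does not give an efficient search. The algorithm below is efficient, and at a fixed error rate it loses only a factor $O(\log\log(N/n))$ on typical error sets. It forms each cluster from the errors that are extreme in a random direction.

\begin{alg}[Clustering by random directions]\label{alg:1}\normalfont
Let $\bfx_i'$ consist of the first $d=\lfloor n/2\rfloor$ coordinates of $\bfx_i$, and let $\kappa>0$ be a parameter. Start with $\Y'=\Y$ and repeat until $\Y'$ is empty.
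\begin{enumerate}
\item \emph{Cluster size.} Put $h=\log(eN/|\Y'|)$ and $m=\lfloor\kappa n/h\rfloor$.
\item \emph{Clustering.} Draw $\bfw\sim\mathcal N(0,I_d/d)$. Let $S$ consist of the $\min\{m,|\Y'|\}$ elements of $\Y'$ with the largest values of $\langle\bfw,\bfx_i'\rangle$.
\item \emph{Node creation.} Use linear programming to look for a node that responds to all of $S$ and to no record outside $\Y$. If there is one, add it to the ensemble and remove $S$ from $\Y'$.
\end{enumerate}
\end{alg}

\begin{thm}[Fast ensembles]\label{thm:fast}
Fix a sufficiently small $\kappa=\kappa(K)$. W.h.p. the sample is such that, for every non-empty $\Y$, each round of Algorithm \ref{alg:1} creates a node with conditional probability at least $1/2$. The output is a correcting ensemble with at most $1+Ck\log(eN/k)/n$ nodes, where $k=|\Y|$.
\end{thm}
(See \ref{app:proofs} for the proof.)

A round consists of one linear program with $n+1$ variables and at most $N$ constraints. The expected number of rounds is at most twice the bound on the number of nodes.

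There is evidence that the optimum is hard to reach. Let $\Y$ contain each index independently with a fixed probability $q\in(0,1)$. Let $\Y^\eta$ be obtained by resampling the membership of each index independently with probability $\eta$. For a given sample, a \emph{rule} assigns unit vectors $\bfw_1(\Y),\dots,\bfw_p(\Y)$ and arbitrary thresholds to each $\Y$. The rule is \emph{$D$-stable} if
\[
\frac1p\sum_{j=1}^pE\|\bfw_j(\Y)-\bfw_j(\Y^\eta)\|^2\le D\eta\quad\text{for all }\eta\in(0,1).
\]
For example, suppose that the unnormalized weights are polynomials of degree $D$ in the labels, with norms at least a constant times their root mean square. Then the rule is $O(D)$-stable. The dependence on the sample is unrestricted.

\begin{thm}[Stable rules]\label{thm:stable}
Let the records be standard Gaussian. W.h.p. every $(n/\lambda^2)$-stable rule that produces a correcting ensemble with probability at least $1/2$ has
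\[
p\ge\frac{cN}{n\log\log\log(N/n)}.
\]
\end{thm}
(See \ref{app:stable} for the proof.)

This theorem does not cover all polynomial-time algorithms, and we do not claim that Algorithm \ref{alg:1} is stable.

\section{A Fixed Error Rate in the Cube: an Example}\label{sec:example}

Let the records be uniform in $[-1,1]^n$, and let $k/N=0.176$, the error rate in the case study of \cite{TGGP}. Then $2\log\binom Nk\approx0.93N$. The bounds on the number of nodes compare as follows.

\begin{center}\small
\begin{tabular}{|l|l|l|}
\hline
Source & Number of nodes & Error sets\\
\hline
Centroid nodes \cite[Corollary 1]{TGGP} & $O(N\sqrt{\log N/n})$ & independent of the records\\
Neighborliness \cite{MPT} & $O(N\lambda/n)$ & all\\
Theorem \ref{thm:fast} & $O(N/n)$ & all\\
Theorem \ref{thm:main}, sufficient & $\approx0.93N/(n\log\lambda)$ & all\\
Theorem \ref{thm:main}, necessary & $\approx0.93N/(n\log\lambda)$ & almost all\\
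Counting \cite{Cover} & $\Omega(N/(n\lambda))$ & almost all\\
\hline
\end{tabular}
\end{center}

The first two rows use arbitrary clusters, so the gain in the next two comes from choosing the clusters. It is available even though all the records are nearly orthogonal. The comparison is asymptotic. Our error terms decay extremely slowly, and we make no numerical prediction at the dimension $n=174$ of that case study.

\section{Conclusion}\label{sec:conclusion}

At a fixed error rate, the minimal size of a correcting ensemble is asymptotically the entropy of the error set divided by $\frac n2\log\log(N/n)$. No error set is asymptotically harder than a typical one. In particular, an exact fit with that many nodes is no evidence that the errors have any structure, and our results make no claim about unseen errors.

Three questions remain open: the exact size when the error rate tends to zero, the behavior for samples exponential in $n$, and the best size attainable in polynomial time.

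\appendix

\section{Proofs of the separation theorems and auxiliary statements}\label{app:proofs}

We use five standard facts.

\begin{itemize}
\item[(F1)] $\log Ee^{\langle\bfv,\bfx\rangle}\le C\|\bfv\|^2$ for all $\bfv$. If $\|\bfv\|_\infty\le c$, Taylor expansion improves the bound to $\frac12\|\bfv\|^2(1+C\|\bfv\|_\infty)$.

\item[(F2)] If $\|\bfv\|=1$, $\|\bfv\|_\infty\le\tau$ and $\tau(1+|y|)^3\le c$, then
\[
P(\langle\bfv,\bfx\rangle\ge y)=Q(y)\left(1+O(\tau(1+|y|)^3)\right).
\]
This is Cram\'er's theorem in the form \cite[Theorem 2.1]{DJS}, applied to $\pm\bfv$. For $j\ge3$ the $j$-th cumulant of $\langle\bfv,\bfx\rangle$ is at most $(j-2)!(C\tau)^{j-2}$ in absolute value, as that theorem requires.

\item[(F3)] Half-spaces in $\Real^d$ cut out at most $(eL/(d+1))^{d+1}$ subsets of $L\ge d+1$ points. For a class of VC dimension $V$, with probability at least $1-e^{-y}$, every set $A$ of the class contains at most $2NP(\bfx\in A)+C(V\log N+y)$ records \cite{BBL}.

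\item[(F4)] Two sets of standard Gaussian measure at least $e^{-\alpha}$ each contain a pair of points, one from each set, at squared distance at most $9\alpha$. This follows from the transportation inequality \cite{Tal}.

\item[(F5)] Let $\bfx_i'$ be the restrictions of the records to $d\ge n/3$ given coordinates. By Bernstein's inequality, w.h.p. the matrix $(\langle\bfx_i',\bfx_j'\rangle/d)$ is entrywise within $n^{-1/3}$ of the identity. In particular, the records are distinct. Fix such vectors $\bfx_i'$, and let $Z_i=\langle\bfw,\bfx_i'\rangle+\sigma g_i$, where $\bfw\sim\mathcal N(0,I_d/d)$ and $\bfg\sim\mathcal N(0,I_N)$ are independent and $0\le\sigma\le1$. For $|y|\le C\sqrt\lambda$ and $i\ne j$, with $\mu_y=Q(y/\sqrt{1+\sigma^2})$,
\[
P(Z_i\ge y)=(1+o(1))\mu_y,\qquad P(Z_i\ge y,\,Z_j\ge y)=(1+o(1))\mu_y^2 .
\]
Indeed, the density of $(Z_i,Z_j)$ is $1+o(1)$ times that of $\mathcal N(0,(1+\sigma^2)I_2)$ on the disc of radius $\lambda$, and both laws have mass at most $e^{-c\lambda^2}$ outside it.
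\end{itemize}

\subsection*{Proof of Lemma \ref{lem:repair}}

The matrix $A$ with columns $\bfx_i''$ has independent isotropic sub-Gaussian rows. The escape theorem \cite[Theorem 9.4.7]{Ver} states that, with probability at least $1-2e^{-cn}$, its kernel misses any given subset of the unit sphere of Gaussian width at most $c\sqrt n$.

Apply it to the unit vectors $\boldsymbol\xi$ with $\sum\omega_i|\xi_i|\le\sqrt{c_1n}$. For these,
\[
\langle\bfg,\boldsymbol\xi\rangle\le\sqrt{c_1n}+\Big(\sum(|g_i|-\omega_i)_+^2\Big)^{1/2}.
\]
Since $E(|g_i|-\omega_i)_+^2\le e^{-\omega_i^2/2}$, the width is at most $2\sqrt{c_1n}$. For small $c_1$ we obtain $\|\boldsymbol\xi\|\le\sum\omega_i|\xi_i|/\sqrt{c_1n}$ on $\ker A$. By duality,
\[
\min_{\bfz}\max_i\frac{|\langle\bfz,\bfx_i''\rangle-a_i|}{\omega_i}
=\max\Big\{\langle\bfa,\boldsymbol\xi\rangle:A\boldsymbol\xi=0,\ \sum\omega_i|\xi_i|\le1\Big\}\le\frac{\|\bfa\|}{\sqrt{c_1n}}.\qquad\square
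\]

The weights $\omega_i=2\sqrt\lambda$ are admissible. Hence, w.h.p., for every $\bfa\in\Real^N$ there is $\bfz\in\Real^n$ with
\begin{equation}\label{eq:repair}
\max_i|\langle\bfz,\bfx_i\rangle-a_i|\le2C_1\sqrt{\lambda/n}\,\|\bfa\|.
\end{equation}

\subsection*{Proof of Lemma \ref{lem:traces}}

\emph{Step 1. A uniform tail bound.} Let $s=\lceil n/\lambda\rceil$ and $T=\lceil C_2\sqrt\lambda\rceil$. For large $C_2$, w.h.p.
\begin{equation}\label{eq:tail}
|\{i:|\langle\bfu,\bfx_i\rangle|\ge T\}|<s\quad\text{for every unit vector }\bfu.
\end{equation}
Otherwise some signed sum of $s$ records has norm at least $sT$. There are at most $(2eN/s)^s\le e^{3n}$ such sums. By (F1) and a $\frac12$-net of the sphere, each is that long with probability at most $5^ne^{-csT^2}$.

\emph{Step 2. Rapidly decaying weights.} Put $\tau=\lambda^{-2}$ and $H=\lceil\lambda^7\rceil$. Include in $\F$ the traces of all nodes with at most $H$ non-zero weights. By (F3) there are $e^{o(n)}$ of them.

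Consider any node $(\bfw,b)$ with trace $\Gamma$. Order the coordinates so that $|w_1|\ge|w_2|\ge\cdots$, and let $\sigma_j^2=\sum_{l>j}w_l^2$. Suppose first that $|w_{j+1}|>\tau\sigma_j$ for all $0\le j\le H$. With $L=\lceil\lambda^5\rceil$, for $l+L\le H$ we have
\[
|w_{l+L}|\le\sigma_{l+L-1}\le(1-\tau^2)^{L/2}\sigma_{l-1}\le\lambda^{-2}|w_l|.
\]
We claim that the slab $|\sum_{l\le H}w_lX_l-b|\le T\sigma_H$ has probability at most $e^{-2\lambda}$. Let $R=\lceil\lambda^{3/2}\rceil$, and condition on all coordinates other than $X_L,X_{2L},\dots,X_{RL}$. Suppose that these are at most $\lambda$ in absolute value and that $\bfx$ is in the slab. Then each $X_{jL}$ lies in an interval of length $1$ determined by $X_L,\dots,X_{(j-1)L}$. Such an interval has probability at most $1-c$, by the Paley--Zygmund inequality for the squared difference of two independent copies of $X_{jL}$. The slab therefore has probability at most $(1-c)^R+2Re^{-\lambda^2/K^2}\le e^{-2\lambda}$.

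By (F3) and a union bound over sets of $H$ coordinates, w.h.p. every such slab contains at most $n/2$ records. By \eqref{eq:tail}, deleting all but the first $H$ weights then changes $\Gamma$ in at most $n/2+s\le n$ elements.

\emph{Step 3. Spread weights.} Otherwise $|w_{j+1}|\le\tau\sigma_j$ for some $j\le H$. If $\sigma_j=0$, then $\Gamma\in\F$ already. If not, we can write
\[
\Gamma=\{i:\langle\bfv,\bfx_i\rangle\ge\ell(\bfx_i)\}.
\]
Here $\ell$ is an affine function of a set $I$ of at most $H$ coordinates, and $\bfv$ is a unit vector vanishing on $I$ with $\|\bfv\|_\infty\le\tau$.

Put $\Delta=1/T$ and $\delta=1/(\beta T)$. Clip $\ell(\bfx_i)$ to $[-T,T]$ and round it down to a multiple $\vartheta_i$ of $\Delta$. By (F3), applied to pairs of a record and a grid value, there are $e^{o(n)}$ possible pairs $(I,\vartheta)$. For each $I$, the list of vectors $\vartheta$ depends only on the coordinates in $I$.

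Within the set of admissible $\bfv$, fix a $T^{-2}$-net of size at most $(3T^2)^n$ and a maximal $\delta$-separated set, of size at most $(3\beta T)^n$. Let $\bfv_1$ be the point of the first set nearest to $\bfv$, and $\bfv_0$ the point of the second set nearest to $\bfv_1$. Define
\begin{align*}
A&=\{i:\langle\bfv_1,\bfx_i\rangle\ge\vartheta_i+2\Delta\},\qquad F=\{i:\langle\bfv_0,\bfx_i\rangle\ge\vartheta_i-2\Delta\},\\
U&=\{i:\langle\bfv_1,\bfx_i\rangle\ge\vartheta_i-\Delta,\ \langle\bfv_1-\bfv_0,\bfx_i\rangle\ge\Delta\}.
\end{align*}
Applying \eqref{eq:tail} in the directions $\bfv$ and $\bfv-\bfv_1$ shows that $A\subseteq\Gamma\subseteq F\cup U$, apart from at most $2s$ indices.

Condition on the coordinates in $I$, fix $\vartheta$ and $\bfv_1$, and put $\nu=\sum_iQ(\vartheta_i)$. By (F2), $E|A|\ge c\nu$ and $E|F|\le C\nu$. To bound $E|U|$, let $y=(\vartheta_i-\Delta)_+$ and $\bfu=y\bfv_1+\Delta\delta^{-2}(\bfv_1-\bfv_0)$. Then $\|\bfu\|^2\le y^2+1+\beta^2$ and $\|\bfu\|_\infty\|\bfu\|^2=o(1)$. Also, $i\in U$ implies $\langle\bfu,\bfx_i\rangle\ge y^2+\beta^2$. By (F1),
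\[
P(i\in U)\le Ce^{-y^2/2-\beta^2/2}\le CTe^{-\beta^2/2}Q(\vartheta_i).
\]
For large $C_3$, Chernoff bounds give the following, except with probability $e^{-cn\beta^2}$:
\begin{itemize}
\item if $\nu\ge C_3n\beta^2$, then $|A|>2n\beta^2$;
\item if $\nu<C_3n\beta^2$, then $|F|\le C_4n\beta^2$ and $|U|\le n/2$ (here $E|U|\le ne^{-\beta^2/3}$).
\end{itemize}
There are at most $e^{2n\beta}$ triples $(I,\vartheta,\bfv_1)$, so w.h.p. this holds for all of them.

If $|\Gamma|\le n\beta^2$, the first case is impossible. Hence $|F|\le C_4n\beta^2$ and $|\Gamma\setminus F|\le n$. Add to $\F$ all subsets cut out by half-spaces from those sets $F$ with $|F|\le C_4n\beta^2$. As $F$ is determined by $(I,\vartheta,\bfv_0)$, this adds at most $e^{o(n)}(3\beta T)^n(C\beta^2)^{n+1}$ sets. Finally, $\log T=\beta/2+O(1)$. $\square$

\subsection*{Proof of Theorem \ref{thm:node}}

\emph{Step 0. Parameters and reserved coordinates.} Put
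\[
\gamma=20\sqrt\beta,\qquad f=\lambda^{-4000},\qquad r=\lceil\lambda^{8000}\rceil,
\]
so that $e^{\gamma^2}=\lambda^{400}$. Reserve $r$ disjoint blocks of $\lfloor\sqrt n\rfloor$ coordinates. By A2), $d=n-o(n)$ coordinates remain, and they form the vectors $\bfx_i'$.

For each block let $s_i$ be the sum of its coordinates in $\bfx_i$, normalized to variance $1$. Couple $s_i$ with a standard normal $g_i$ by the quantile transform, using independent auxiliary randomness. By (F2) for both tails, $|s_i-g_i|\le n^{-1/6}$ whenever $|g_i|\le n^{0.01}$. We obtain $r$ independent standard Gaussian vectors $\bfg\in\Real^N$, called \emph{columns}, which are independent of the $\bfx_i'$. W.h.p. $|s_i-g_i|\le n^{-1/6}$ for all records and all blocks.

For a pair $(\Y',\B)$ as in the theorem, define
\[
\theta=1+\frac{|\B|}{|\Y'|},\qquad m=\Big(1-\frac\varepsilon2\Big)\frac{n\beta}{2\log\theta},\qquad\mu=\frac{m}{|\Y'|+|\B|}.
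\]
Then $1+\eta\le\theta\le\beta^2$ and $n\le m\le Cn\beta$. Define $t>0$ and $\sigma=\gamma/t$ by $Q(t/\sqrt{1+\sigma^2})=\mu$, and let
\[
\bar\mu=e^{-t^2/2+\gamma^2/2},\qquad J=\lfloor f/\bar\mu\rfloor.
\]
We have $t^2=(2+o(1))\lambda$ and $t^2/(1+\sigma^2)=t^2-\gamma^2+o(1)$. So $\bar\mu$ is of order $t\mu$, and
\begin{equation}\label{eq:J}
n\le N\bar\mu\le\lambda n,\qquad fN/(2\lambda)\le Jn\le fN.
\end{equation}
These parameters depend only on $|\Y'|$ and $|\B|$. All estimates below are uniform in the pair.

For $\bfw\in\Real^d$ put
\[
u_i(\bfw)=(t-\langle\bfw,\bfx_i'\rangle)/\sigma,\qquad a_i(\bfw)=Q(u_i(\bfw)).
\]
Given a column $\bfg$, say that $\bfw$ \emph{captures} $i$ if $g_i\ge u_i(\bfw)$, that is, if $\langle\bfw,\bfx_i'\rangle+\sigma g_i\ge t$. This has $\bfg$-probability $a_i(\bfw)$.

Random directions are drawn independently from $\mathcal N(0,I_d/d)$. Call $\bfw$ \emph{regular} if $|\|\bfw\|^2-1|$ and $\|\bfw\|_\infty$ are at most $n^{-1/3}$. Call a tuple $W=(\bfw_1,\dots,\bfw_J)$ \emph{regular} if its members are regular and $|\langle\bfw_j,\bfw_l\rangle|\le n^{-1/3}$ for $j\ne l$. A random tuple is regular with probability $1-o(1)$.

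\emph{Step 1. An overlap bound that does not involve the labels.} Let $a_*=Q(\gamma/2)\le\lambda^{-50}$ and $a_i(W)=\min\{a_*,\max_ja_i(\bfw_j)\}$. A regular $\bfw'$ is \emph{near} $W$ if it lies within $\beta/t$ of some $\bfw_j$, and \emph{far} otherwise. Define
\[
\Xi(W)=E_{\bfw'}\Big[\one\{\bfw'\text{ far}\}\exp\Big(4\beta^4\sum_i\min\{a_i(W),a_i(\bfw')\}\Big)\Big].
\]
The number $\min\{a_i(\bfw),a_i(\bfw')\}$ is the $\bfg$-probability that both directions capture $i$. This event implies $\langle\bfw+\bfw',\bfx_i'\rangle+2\sigma g_i\ge2t$. For regular $\bfw,\bfw'$, apply (F1) with the multipliers $t/2$ and $t$:
\[
E_{\bfx_i'}\min\{a_i(\bfw),a_i(\bfw')\}\le C\min\Big\{\bar\mu e^{-t^2\|\bfw-\bfw'\|^2/8},\ \bar\mu^2e^{\gamma^2+t^2\langle\bfw,\bfw'\rangle}\Big\}.
\]
Let $W$ be regular and $\bfw'$ far. At most $2\lambda^2$ indices $j$ have $\langle\bfw_j,\bfw'\rangle>1/\lambda$, by the Cauchy--Schwarz inequality for a sum of $\lceil2\lambda^2\rceil$ such vectors. Use the first bound for these indices and the second for the others:
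\[
E_{\bfx'}\sum_i\min\{a_i(W),a_i(\bfw')\}\le CN\bar\mu\big(\lambda^2e^{-\beta^2/8}+f\lambda^{400}\big)\le Cnf\lambda^{401}.
\]
The summands are independent, and $4\beta^4a_*\le1$. Since $e^y\le1+2y$ on $[0,1]$, we get $E_{\bfx'}\Xi(W)\le\exp(nf\lambda^{402})$.

Now $nf\ge\sqrt n$, and there are at most $N^2$ choices of $(|\Y'|,|\B|)$. Two applications of Markov's inequality show that w.h.p. the $\bfx_i'$ have the following property. For each of these choices, a random tuple satisfies
\begin{equation}\label{eq:Xi}
\Xi(W)\le\exp(2nf\lambda^{402})
\end{equation}
with probability $1-o(1)$. Fix vectors $\bfx_i'$ with this property and with (F5). In Steps 2--4 the pair $(\Y',\B)$ is also fixed.

\emph{Step 2. Good tuples.} Write $u_{ij}=u_i(\bfw_j)$, and define disjoint \emph{pools}
\[
\Pi_j=\{i:\ \gamma/2\le u_{ij}<u_{il}\text{ for all }l\ne j\}.
\]
Let $\psi(y)=(1+y^2)\one\{y\ge0\}$, so that $\psi(y)\le\min\{e^y,e^{\gamma y}\}$. The \emph{loss} of $j$ is
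\[
\ell_j=\sum_{i\notin\Pi_j}E_{\bfg}\,\psi(g_i-u_{ij}).
\]
If $i\notin\Pi_j$, then $g_i<3\gamma/4$, or $g_i-u_{ij}>\gamma/4$, or $u_{il}\le u_{ij}$ for some $l\ne j$. So for such $i$,
\[
\psi(g_i-u_{ij})\le e^{\gamma(g_i-u_{ij})}\Big(\one\{g_i<3\gamma/4\}+e^{-\gamma(\gamma-1)/4}+\sum_{l\ne j}e^{\gamma(g_i-u_{il})}\Big).
\]
By (F5), $E_We^{-\gamma u_{ij}}=(1+o(1))e^{-t^2/2}$. Therefore
\[
E_W\ell_j\le CN\bar\mu\big(e^{-\gamma^2/32}+J\bar\mu e^{\gamma^2}\big)\le n\lambda^{-11}.
\]
Call $j$ \emph{active} if $\ell_j\le n\lambda^{-6}$ and the three ratios
\[
\frac{\sum_{i\in\Y'}Q(u_{ij})}{|\Y'|\mu},\qquad\frac{\sum_{i\in\Y'}Q(u_{ij}+1/\lambda)}{|\Y'|\mu},\qquad\frac{\sum_{i\in\B}Q(u_{ij})}{|\B|\mu}
\]
lie in $[1-\zeta,1+\zeta]$. The denominators tend to infinity and $t\sigma/\lambda\to0$, so by (F5) each ratio has mean $1+o(1)$ and variance $o(1)$. Choose $\zeta\ge1/\beta$ tending to zero so slowly that each $j$ is active with probability $1-o(1)$.

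Next put $\varphi(u)=\min\{e^{-u},e^{-\gamma u}\}$ and $R_i=\sum_j\varphi(u_{ij})$. For $1\le l\le8$ we have $\varphi(u)^l\le e^{-\gamma u}$, and hence $\sum_jE_W\varphi(u_{ij})^l\le1$. Expanding the eighth power gives $E_WR_i^8\le C$.

Call $W$ \emph{good} if it is regular, satisfies \eqref{eq:Xi}, has at least $J/2$ active indices, and has $\sum_iR_i^8\le\lambda N$. A random tuple is good with probability $1-o(1)$.

\emph{Step 3. The second moment.} Let $\theta_i$ equal $\theta$ on $\Y'$, $0$ on $\B$, and $1$ elsewhere. For good $W$, active $j$ and $i\in\Pi_j$, write $a_i=Q(u_{ij})=a_i(W)$ and define
\[
\rho_i=1+(\theta_i-1)\frac{\one\{g_i\ge u_{ij}\}-a_i}{1-a_i},\qquad L_j=\prod_{i\in\Pi_j}\rho_i,\qquad L_W=\prod_{j\text{ active}}L_j.
\]
Since $\theta a_*\le1$, the function $\rho_i$ is a probability density with respect to the law of $g_i$. It equals $\theta_i$ on the event of capture. Let $P_W$ be the product measure with density $L_W$.

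For active $j$, let $G_j$ be the event that at most $(1+2\zeta)m$ indices of $\Y'\cap\Pi_j$ have $g_i\ge u_{ij}$, and at least $(1-2\zeta)m$ of them have $g_i\ge u_{ij}+1/\lambda$. Since $\theta|\Y'|\mu=m$, the $P_W$-means of both counts lie between $(1-\zeta)m-\theta\ell_j$ and $(1+\zeta)m$. By Chebyshev's inequality, $P_W(G_j)\ge1/2$.

On $G_j$, bounding the factors $\rho_i$ one by one gives
\[
\log L_j\le(1+2\zeta)m(\log\theta+\theta a_*)+(1+2a_*)\sum_{\B\cap\Pi_j}a_i-(\theta-1)\sum_{\Y'\cap\Pi_j}a_i .
\]
The first sum is at most $(1+\zeta)|\B|\mu$, and the second is at least $(1-\zeta)|\Y'|\mu-\ell_j$. As $(\theta-1)|\Y'|\mu=|\B|\mu\le m$, the last two terms add up to at most $o(m)$. Thus
\begin{equation}\label{eq:Lambda}
L_j\le\Lambda:=\exp\big((1-\varepsilon/3)n\beta/2\big)\quad\text{on }G_j.
\end{equation}

Let $\Pi$ be the union of the active pools, and let $G_0$ be the event
\[
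\sum_{j\text{ active}}\ \sum_{i\notin\Pi}\psi(g_i-u_{ij})\le2Jn\lambda^{-6}.
\]
By Markov's inequality, $P_W(G_0)\ge1/2$. The events $G_0$ and $G_j$ depend on disjoint sets of coordinates of $\bfg$. With $G_W$ denoting their intersection, the variable
\[
V(\bfg)=E_W\big[\one\{W\text{ good}\}\,L_W(\bfg)\,\one_{G_W}(\bfg)\big]
\]
therefore satisfies $EV\ge2^{-J-2}$.

To bound $EV^2$, take good tuples $W,W'$. In the product $L_WL_{W'}\one_{G_W\cap G_{W'}}$, use \eqref{eq:Lambda} for each factor $L_l'$ whose direction $\bfw_l'$ is near $W$, and then drop the indicator. The expectation of what remains factorizes over $i$. An index carrying at most one density contributes $1$. An index carrying two contributes
\[
E\rho_i\rho_i'=1+(\theta_i-1)^2\,\frac{\min\{a_i,a_i'\}-a_ia_i'}{(1-a_i)(1-a_i')}\le\exp\big(4\beta^4\min\{a_i,a_i'\}\big).
\]
Hence $E[L_WL_{W'}\one_{G_W\cap G_{W'}}]\le\prod_{l\le J}\chi(\bfw_l')$, where $\chi$ is $\Lambda\one\{\text{near}\}$ plus the integrand of $\Xi(W)$.

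We may now drop the condition that $W'$ is good and integrate over the independent $\bfw_l'$. A ball of radius $\beta/t$ has probability at most $(\sqrt e\,\beta/t)^d=\exp(-(1-o(1))n\beta/2)$. So $\Lambda P(\text{near})\le1$, and
\[
EV^2\le\big(1+\exp(2nf\lambda^{402})\big)^J .
\]
By the Cauchy--Schwarz inequality and \eqref{eq:J},
\begin{equation}\label{eq:alpha}
P(V>0)\ge e^{-\alpha},\qquad\alpha:=3Jnf\lambda^{402}\in[Nf^2\lambda^{401},\ 3Nf^2\lambda^{402}].
\end{equation}

\emph{Step 4. Concentration.} Call $\bfg'\in\Real^N$ \emph{typical} if $\sum_ie^{8\gamma|g_i'|}\le\lambda Ne^{32\gamma^2}$. This has probability at least $1-2/\lambda$ and does not depend on the pair. Call $\bfg'$ \emph{successful} if there are $\bfw$ and $S\subseteq\Y'$ with $|S|\ge(1-3\zeta)m$ such that
\begin{equation}\label{eq:success}
\min_{i\in S}\big(g_i'-u_i(\bfw)\big)\ge\frac3{4\lambda},\qquad\sum_{i\in\B}\Big(g_i'-u_i(\bfw)-\frac1{4\lambda}\Big)_+^2\le n\lambda^{-5}.
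\end{equation}
We claim that the typical unsuccessful vectors have measure less than $e^{-\alpha}$.

Suppose not. By (F4) and \eqref{eq:alpha}, there are a typical unsuccessful $\bfg'$ and a vector $\bfg$ with $V(\bfg)>0$ such that $\|\bfg-\bfg'\|^2\le9\alpha$. Choose a good $W$ with $L_W(\bfg)>0$ and $\bfg\in G_W$. The set $U=\{i:|g_i-g_i'|>1/(4\lambda)\}$ satisfies
\[
|U|\le144\alpha\lambda^2\le Nf^2\lambda^{405}\le Jn\lambda^{-6}.
\]
Since $\psi(g'-u)\le e^{\gamma|g'|}\varphi(u)$, H\"older's inequality gives
\begin{align*}
\sum_{i\in U}\sum_j\psi(g_i'-u_{ij})&\le\sum_{i\in U}e^{\gamma|g_i'|}R_i\le|U|^{3/4}\big(\lambda Ne^{32\gamma^2}\big)^{1/8}(\lambda N)^{1/8}\\
&\le Nf^{3/2}\lambda^{1904}\le Jn\lambda^{-6}.
\end{align*}
Add up the sums in \eqref{eq:success} for $\bfw=\bfw_j$ over the active $j$. Indices in $U$ contribute at most $Jn\lambda^{-6}$. The term of an index $i\in\B\setminus U$ is at most $\psi(g_i-u_{ij})$. If $i\in\Pi$, this vanishes for all $j$, because $L_W(\bfg)>0$ forces $g_i<\min_ju_{ij}$. The indices outside $\Pi$ contribute at most $2Jn\lambda^{-6}$, by $G_0$.

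The pools are disjoint, so $\sum_j|U\cap\Pi_j|\le Jn\lambda^{-6}$ as well. Hence for some active $j$, the sum in \eqref{eq:success} plus $|U\cap\Pi_j|$ is at most $8n\lambda^{-6}$. Let $S$ consist of the $i\in(\Y'\cap\Pi_j)\setminus U$ with $g_i\ge u_{ij}+1/\lambda$. By $G_j$, this choice shows that $\bfg'$ is successful, a contradiction.

\emph{Step 5. All pairs at once.} For a given pair, the probability that at least $r/2$ columns are typical and unsuccessful is at most $2^re^{-\alpha r/2}$. This is at most $e^{-\lambda N}$, since $\alpha\to\infty$ and $\alpha r\ge N\lambda^{401}$. There are at most $3^N$ pairs, and w.h.p. at least $r/2$ columns are typical. So w.h.p. every pair has a successful column $\bfg$, with corresponding $\bfw$ and $S$.

Apply \eqref{eq:repair} to the vector with entries $-(g_i-u_i(\bfw)-1/(4\lambda))_+$ on $\B$ and zero elsewhere. The error in \eqref{eq:repair} is at most $2C_1\lambda^{-2}$, and $|s_i-g_i|=o(1/\lambda)$. The quantity
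\[
s_i-u_i(\bfw)+\langle\bfz,\bfx_i\rangle
\]
is an affine function of $\bfx_i$. It exceeds $1/(2\lambda)$ on $S$ and is less than $1/(2\lambda)$ on $\B$. Finally, $(1-3\zeta)m\ge(1-\varepsilon)n\beta/(2\log\theta)$. $\square$

\subsection*{Proof of Theorem \ref{thm:main}}

\emph{Part 1.} We use Theorem \ref{thm:node}, with small fixed $\varepsilon'$ and $\eta$, and Theorem \ref{thm:fast}, whose proof below is independent of this one.

Let $\Y'$ and $\B$ be disjoint, with $M=|\B|\ge\eta N$. Let $k'$ denote the number of uncovered elements of $\Y'$. While $k'\ge N/\beta^2$, apply Theorem \ref{thm:node} to these elements and $\B$. Consider the potential
\[
\log\binom{M+k'}{M}=\sum_{j\le k'}\log(1+M/j).
\]
Every summand is at least $\log(1+M/k')$, so each node lowers the potential by at least $(1-\varepsilon')n\beta/2$. By Theorem \ref{thm:fast}, the last $N/\beta^2$ elements need at most $1+CN\log\beta/(n\beta^2)=o(N/(n\beta))$ nodes. Thus $\Y'$ can be covered, avoiding $\B$, with
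\[
\frac{2\log\binom{M+|\Y'|}{M}+o(N)}{(1-\varepsilon')n\beta}
\]
nodes. If $k\le(1-\eta)N$, take $\Y'=\Y$ and $\B=[N]\setminus\Y$.

If $k>(1-\eta)N$, split $\Y$ into two halves and cover them separately. For each half, enlarge $[N]\setminus\Y$ to a set $\B$ of size $\lceil\eta N\rceil$, using elements of the other half. As $\log\binom N{\lceil\eta N\rceil}\le2\eta N\log(e/\eta)$, this takes at most $\varepsilon N/(n\beta)$ nodes when $\eta$ is small.

\emph{Part 2.} Fix a sample of distinct records for which Lemma \ref{lem:traces} holds. We may assume that $2\log\binom Nk>\varepsilon N$, so $q=k/N$ is bounded away from $1$. A uniformly random $k$-element set $\Y$ contains a given $j$-element set with probability at most $q^j$.

A trace with more than $n\beta^2$ elements contains a trace with exactly $\lfloor n\beta^2\rfloor$ elements. To see this, lower the threshold slightly, perturb the weights to remove ties, and raise the threshold. So if $\Y$ contains such a trace, it contains all but at most $n$ elements of some $F\in\F$ with $\big||F|-n\beta^2\big|\le2n$. The probability of this is at most
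\begin{equation}\label{eq:nolarge}
|\F|\max_F\binom{|F|}{n}q^{|F|-n}\le e^{-cn\beta^2}.
\end{equation}

Any other $\Y$ with $p(\Y)\le p$ differs from a union of $p$ members of $\F$ in at most $pn$ elements. Let $p$ be the integer part of the bound in part 2). Then $pn\le2N/\beta$, and the number of these sets is at most
\[
|\F|^p\sum_{j\le pn}\binom Nj\le\exp\big(pn\beta/2+o(N)\big)\le\binom Nke^{-\varepsilon N/3}.
\]
The two exceptional fractions add up to less than $e^{-n}$. $\square$

\subsection*{Proof of Corollary \ref{cor:cap}}

In both cases A2) holds and $\beta=(1+o(1))\log\log p$. We always have $\log\binom Nk\le N\log2$, and all but a fraction $o(1)$ of the labellings have $\log\binom Nk=(1-o(1))N\log2$. Apply Theorem \ref{thm:main} with a sufficiently small $\varepsilon$. The statement for intersections follows by taking complements. $\square$

\subsection*{Proof of Theorem \ref{thm:fast}}

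Write $k'=|\Y'|$. If $k'\le\sqrt{Nn}$, then $h\ge\lambda/2$ and $|S|\le2\kappa n/\lambda$. Apply \eqref{eq:repair} to the indicator vector of $S$. For small $\kappa$ the error is less than $1/2$, so $S$ is a trace and the round succeeds.

Now let $k'>\sqrt{Nn}$, and fix vectors $\bfx_i'$ satisfying (F5). Define $t$ by $k'Q(t)=2m$. Then $t$ is of order $\sqrt\lambda$, and $NQ(t)\le e^hm$. Put
\[
Z_i=\langle\bfw,\bfx_i'\rangle,\qquad\Delta=h/t,\qquad y_i=t(t-Z_i)_+,\qquad\omega_i=2\sqrt{h+y_i}.
\]
Integration against the normal density gives
\[
Ee^{-2y_i}\le CQ(t),\qquad E(Z_i-t-\Delta)_+^2\le Ce^{-h}Q(t)/t^2.
\]
By (F5) and the inequalities of Chebyshev and Markov, the following holds with $\bfw$-probability at least $3/4$. At least $m$ elements of $\Y'$ have $Z_i\ge t$, and
\[
\sum_ie^{-\omega_i^2/2}\le Cm\le c_1n,\qquad\sum_i(Z_i-t-\Delta)_+^2\le Cm\Delta^2 .
\]
These constants do not depend on $\kappa$.

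Let $\bfx_i''$ consist of the remaining coordinates. The weights $\omega_i$ are independent of them, and they depend on $\Y'$ only through $k'$. Apply Fubini's theorem, Markov's inequality and a union bound over $k'\le N$. It follows that w.h.p. the sample has this property: for every $k'$, the $\bfw$-probability that the weights are admissible but the conclusion of Lemma \ref{lem:repair} fails is at most $1/4$.

So with probability at least $1/2$ the bounds above hold and we may use that conclusion. Take $a_i=3\Delta$ on $S$ and $a_i=-(Z_i-t-\Delta)_+$ elsewhere. Since $\|\bfa\|^2\le Cm\Delta^2$, for small $\kappa$ we get
\[
|\langle\bfz,\bfx_i''\rangle-a_i|\le C\sqrt{\kappa h(h+y_i)}\,/\,t<\Delta+(t-Z_i)_+ .
\]
Hence $Z_i+\langle\bfz,\bfx_i''\rangle$ exceeds $t+2\Delta$ on $S$ and is less than $t+2\Delta$ elsewhere. The round succeeds.

Every successful round except the last lowers $\sum_{j\le k'}\log(eN/j)$ by at least $mh\ge\kappa n/2$. Initially this sum is at most $2k\log(eN/k)$, which bounds the number of nodes. $\square$

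\section{Stable rules vs minimal ensembles}\label{app:stable}

This appendix proves Theorem \ref{thm:stable}. We show that a stable rule with few nodes would produce a slowly moving node with a large trace, and that such a path is too unlikely.

\emph{Step 1. Geometry of the sample.} For Gaussian records, (F1) and (F2) are exact in all directions. Step 3 in the proof of Lemma \ref{lem:traces} therefore applies with $I=\emptyset$ to the whole unit sphere. Let $\mathcal N_0$ be a maximal $\delta$-separated subset of the sphere, where $\delta=1/(\beta T)$. Define $t_*$ by $NQ(t_*)=Cn\beta^2$ with $C$ large, and put
\[
F(\bfv)=\{i:\langle\bfv,\bfx_i\rangle\ge t_*\},\qquad\rho=\beta/\sqrt\lambda.
\]
W.h.p. the following hold.
\begin{itemize}
\item[(a)] A trace with unit normal $\bfw$ and at most $n\beta^2$ elements has all but at most $n$ of them in $F(\bfv)$, for some $\bfv\in\mathcal N_0$ with $\|\bfv-\bfw\|\le2\delta$. We call this part of the trace its \emph{core}.
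\item[(b)] Each $F(\bfv)$, $\bfv\in\mathcal N_0$, has at most $Cn\beta^2$ elements, and so contains at most $\beta^{3n}$ cores.
\item[(c)] $|F(\bfv)\cap F(\bfv')|\le Cn/\beta$ for all $\bfv,\bfv'\in\mathcal N_0$ with $\|\bfv-\bfv'\|\ge\rho$.
\end{itemize}
Statement (a) was proved in that step, and (b) follows from a Chernoff bound and (F3). For (c), the intersection has expected size at most $Ne^{-t_*^2/2-t_*^2\rho^2/8}\le ne^{-\beta^2/9}$. Its size therefore exceeds $Cn/\beta$ with probability at most $e^{-Cn\beta/10}$, while there are at most $e^{2n\beta}$ pairs.

Let $R=\lceil\beta\rceil$. A ball of radius $8R\rho$ contains at most $(C\beta^3)^n$ points of $\mathcal N_0$. It thus accounts for at most $\beta^{7n}$ pairs of a net point and a core.

\emph{Step 2. A slowly moving node.} Let $m_0=C_5n\log\beta$ with $C_5$ large, and $D=n/\lambda^2$. Suppose that a rule as in the theorem has $p\le qN/(4m_0)$. Call a node \emph{rich} for $\Y$ if its trace is contained in $\Y$ and has between $m_0$ and $n\beta^2$ elements.

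Estimate \eqref{eq:nolarge} also holds for independent labels. So with probability at least $1/3$, the rule succeeds, $|\Y|\ge qN/2$, and no trace inside $\Y$ has more than $n\beta^2$ elements. In this event the rich nodes cover at least $qN/4$ records. Their number is then at least $qN/(4n\beta^2)\ge6p/\beta^2$. It follows that at least $p/\beta^2$ indices $j$ are rich with probability at least $\beta^{-2}$.

Put $\eta=1/(2D\lambda\beta^4)$. By stability, one of these indices satisfies $E\|\bfw_j(\Y)-\bfw_j(\Y^\eta)\|^2\le\beta^2D\eta$. Fix it. Its normal moves by more than $\rho$ with probability at most $\beta^{-4}/2$. The resampling operator is positive semidefinite and preserves constants, so the node is rich for both $\Y$ and $\Y^\eta$ with probability at least $\beta^{-4}$.

Call a resampling step \emph{good} if the node is rich at both ends and its normal moves by at most $\rho$. A step is good with probability at least $\beta^{-4}/2$. Run the stationary reversible chain $\Y_0,\dots,\Y_L$ of $L=\lceil1/\eta\rceil$ resampling steps.

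The Blakley--Roy inequality \cite{BR} states that $\langle\bfu,A^L\bfu\rangle\ge\langle\bfu,A\bfu\rangle^L$ for a symmetric matrix $A$ and a unit vector $\bfu$, both with non-negative entries. Take for $A$ the symmetrized transition matrix restricted to good steps, and for $\bfu$ the square root of the stationary law. Since $L=\lceil2n\beta^4/\lambda\rceil$,
\begin{equation}\label{eq:path}
P(\text{all }L\text{ steps are good})\ge(\beta^{-4}/2)^L=e^{-o(n)}.
\end{equation}

\emph{Step 3. Such a path is unlikely.} Suppose that all steps are good, and let $\bfw^{0},\dots,\bfw^{L}$ be the successive normals.

Assume first that $\|\bfw^L-\bfw^0\|\le3R\rho$. Given $\Y_0$, the final core is one of at most $\beta^{7n}$ sets, and it has at least $m_0-n$ elements. Also given $\Y_0$, the indices belong to $\Y_L$ independently, each with probability at most $q'=q+(1-q)/e<1$. For large $C_5$ this case has probability at most $\beta^{7n}(q')^{m_0-n}\le e^{-n}$.

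Otherwise, for $l=1,\dots,R$ let $\tau_l$ be the first time at which the distance from $\bfw^0$ is at least $3l\rho$. That distance is then at most $(3l+1)\rho$. The corresponding net points are at least $\rho$ apart and lie within $8R\rho$ of the first of them. By (c), the union of the $R$ cores has at least $R(m_0-Cn)$ elements.

The number of choices of times, net points and cores is at most
\[
L^R(3\beta T)^n\beta^{7nR}\le\beta^{8nR}.
\]
Different indices evolve independently. So for each choice, the probability that the $l$-th core lies in $\Y_{\tau_l}$ for every $l$ is at most $q^{R(m_0-Cn)}$. For large $C_5$ this case also has probability at most $e^{-n}$.

The total, $2e^{-n}$, contradicts \eqref{eq:path}. Hence $p>qN/(4C_5n\log\beta)$. $\square$

\end{document}
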